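# Stochastic EM without a statistical floor for spatiotemporal point processes with outcome spillover

Claude

*Autonomous unpublished manuscript*

**Summary.** Kresin, Clark, Davis and Hazelton (2026) describe the response to a cell-level intervention by two interacting point processes whose labels are not recorded. Their main theorem shows that an oracle-aided hard-EM scheme contracts to an error floor, which need not shrink as the observation window $D$ grows. We remove both the floor and the oracle. A predictable screening rule splits the label distribution into small independent blocks, so that an exact E-step takes linear time. Stochastic EM then contracts geometrically to an error of order $|D|^{-1/2}$, even with one draw per iteration. For smooth subcritical Hawkes models of finite range, on windows growing in time, in space or in both, the warm-started algorithm attains this rate whenever any estimator does. Under a global identifiability condition no warm start is needed. On a fixed spatial region the guarantee also covers ordinary, unscreened stochastic EM. The rate is optimal and passes to the causal estimands.

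## 1. Introduction

When an intervention is applied to part of a region, the events it influences do not respect administrative boundaries. An earthquake or an infection in an untreated cell may trigger others in a treated cell. Attributing each event to the treatment status of its location then distorts the estimated effect.

Kresin et al. (2026) address this by writing the observed pattern as the sum of latent control and treatment processes, fitted by stochastic expectation maximisation (SEM). Their Theorem 5.1 concerns a hard-EM surrogate whose penalty depends on the true labels. It bounds the parameter error through the proportion of mislabelled events, so the bound contains the mass of events with ambiguous labels. Consistency is obtained along triangular arrays in which that mass vanishes and further compatibility conditions hold. The authors regard the exact E-step as intractable, and they leave finite-sample guarantees for SEM open.

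SEM goes back to Celeux and Diebolt (1985) and Wei and Tanner (1990). The link between the speed of EM and the missing information is due to Dempster et al. (1977); see also Louis (1982). Finite-sample contraction bounds were developed by Balakrishnan et al. (2017) for independent data and by Yang et al. (2017) for stationary hidden Markov chains. Here the labels form an inhomogeneous random field on a random graph that may percolate, so those results do not apply. For self-exciting processes with missing labels, Cho et al. (2013) use a variational approximation. Bonnet et al. (2024) fit a Hawkes–Poisson superposition spectrally, and show that the spectrum can fail to identify a model that is identified by its law.

We give an implementable SEM algorithm with a finite-sample bound of order $|D|^{-1/2}$. The two components may overlap everywhere, and the excitation may have any subcritical strength.

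### 1.1. Overview of our approach

The argument has three steps.

(i) We link events that are close enough to interact, and drop the likelihood contribution of any location whose past touches a large connected component. What remains is a martingale likelihood, and also the exact marginal of a complete-data likelihood with small independent blocks.

(ii) We prove contraction for SEM on this likelihood without counting label errors.

(iii) For Hawkes models we show that, if the full pattern carries information of order $|D|$, then so do the small components.

Step (i) combines two known ideas. One is partial likelihood under predictable censoring (Cox, 1975; Andersen et al., 1993). The other is the factorisation of cluster-process densities over connected components (Baddeley et al., 1996). To our knowledge, the screening rule and the comparison in step (iii) are new.

Sections 2 and 3 set out the model and the identification conditions. Section 4 describes the algorithm, Section 5 states the theory, and Section 6 discusses its limits. All proofs are in the Supplement.

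## 2. Framework and causal estimands

Treatment begins at time $0$. Let $D=(0,T]\times\mathcal S$, where $\mathcal S\subset\mathbb R^d$ has finite positive Lebesgue measure, and put $n=|D|$. We observe the events $\gamma_i=(t_i,x_i)$ of $N=N_0+N_1$, but not their labels $r_i\in\{0,1\}$. The allocation, the covariates and the labelled pre-treatment history are held fixed. They are absorbed into the dependence of the intensities on $\tau=(t,x)$, and the bounds below include their contribution.

The true parameter $\theta^\star$ lies in a compact convex set $\Theta\subset\mathbb R^p$. We write $P_\theta$ for the law of the unlabelled pattern. Unless indicated otherwise, $\mathbb P$ and $\mathbb E$ refer to $\theta^\star$.

Fix $h,R>0$, and let $B_R(x)$ denote the closed ball of radius $R$ about $x$. Define the backward and forward neighbourhoods
$$
W(\tau)=\{(t-h,t)\times B_R(x)\}\cap D,\qquad F(\gamma)=\{\tau\in D:\gamma\in W(\tau)\}.
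$$
For a finite pattern $\xi$, put $F(\xi)=\bigcup_{\gamma\in\xi}F(\gamma)$. Write $\lambda_a^r(\tau;\theta)$ for the intensity of component $a$ when the earlier events carry labels $r$, and set $\lambda^r=\lambda^r_0+\lambda^r_1$.

**Assumption 2.1 (Finite range and smoothness).** The intensities at $\tau$ depend on the labelled pattern only through its restriction to $W(\tau)$. There is $L\ge1$ such that, whenever $W(\tau)$ contains $s$ events,
$$
\lambda_a^r\le L(1+s),\qquad \lambda^r\ge 1/L .
$$
As a function of $\theta$, each $\lambda_a^r(\tau;\cdot)$ is either identically zero, or positive and $C^3$ with $\|\nabla^j\log\lambda^r_a\|\le L(1+s)^j$ for $j=1,2,3$.

This allows nonlinear and time-varying models. The principal example is the following.

**Assumption 2.2 (Subcritical Hawkes model).** The intensities are
$$
\lambda_a^r(\tau;\theta)=\mu_a(\tau;\theta)+\sum_{\gamma_i\in W(\tau)}g_{ar_i}(\tau-\gamma_i;\theta),
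$$
with kernels supported in $(0,h)\times B_R(0)$, with $0\le\mu_a,g_{aa'}\le L$, and with $\mu_0+\mu_1\ge1/L$. At each argument, every baseline and kernel is either zero for all $\theta$, or positive and $C^3$ in $\theta$ with its first three logarithmic derivatives bounded by $L$. For every $\theta$, the matrix $A=(\int g_{aa'})_{a,a'}$ has spectral radius at most $1-1/L$.

Assumption 2.2 implies Assumption 2.1 with a larger $L$. Throughout, $c$ and $C$ are positive constants depending only on $p,d,h,R,\operatorname{diam}\Theta$ and the constants in the hypotheses in force. They do not depend on $D$ unless we say so. A subscript records any further dependence.

For an allocation $z$, let $\Lambda^z_\theta(B)$ be the expected number of events in $B\subseteq D$ under $z$. The individual, average and total treatment effects of Kresin et al. (2026) all have the form
$$
\Psi(\theta)=\sum_j c_j\Lambda_\theta^{z_j}(B_j),
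\tag{1}
$$
with finitely many terms. Their Proposition 3.7 gives conditions under which $\Psi(\theta^\star)$ has a causal interpretation.

## 3. Identification

Curvature of the complete-data likelihood cannot by itself give consistency. If $\lambda_a\equiv\theta_a$, that likelihood is strongly concave, yet the data reveal only $\theta_0+\theta_1$. Some condition on the unlabelled pattern is therefore unavoidable.

Let $\bar\lambda_\theta(\tau;\xi)$ be the conditional expectation of $\lambda^r(\tau;\theta)$ under $\theta$, given that the unlabelled pattern before time $t$ agrees with $\xi$. Then $\bar\lambda_\theta(\tau)=\bar\lambda_\theta(\tau;N)$ is the intensity of $N$ in its own filtration. We write $\bar\lambda_\star$ for its value at $\theta^\star$, and $\mathrm{KL}(\theta)=\mathbb E\log(dP_{\theta^\star}/dP_\theta)$.

**Assumption 3.1 (Estimability).** The parameter $\theta^\star$ is interior to $\Theta$, and for some $\kappa_0>0$ at least one of the following holds.

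- **(I1)** The Fisher information satisfies $\mathbb E\int_D\nabla\bar\lambda_\star\nabla\bar\lambda_\star^\top/\bar\lambda_\star\,d\tau\succeq\kappa_0nI_p$.
- **(I2)** With $s_n=(\kappa_0n)^{-1/2}$, the ball $B_{3s_n}(\theta^\star)$ lies in $\Theta$, and some estimator $\tilde\theta$ satisfies $P_\theta(\|\tilde\theta-\theta\|\le s_n)\ge3/4$ throughout this ball.
- **(I3)** $\mathrm{KL}(\theta)\ge\kappa_0n\|\theta-\theta^\star\|^2$ for all $\theta\in\Theta$.

Condition (I2) asks only that some method, at any computational cost, attains the parametric rate near $\theta^\star$. Condition (I3) is a quantitative form of global identifiability. We verify it for a truncated version of the exponential–Gaussian kernels simulated by Kresin et al. (2026).

**Proposition 3.2 (An identified design).** Let $z(x)$ be the treatment status of location $x$. Take $g_{01}=g_{10}=0$ and
$$
\mu_a(t,x)=m_a\mathbf 1\{z(x)=a\},\qquad g_{aa}(t,x)=k_ae^{-\beta_at-\alpha_a\|x\|^2}\quad\text{on }(0,h)\times B_R(0).
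$$
Let $\theta=(m_a,k_a,\beta_a,\alpha_a)_{a=0,1}$ range over a compact convex set of subcritical values in $(0,\infty)^8$. Suppose that $T\ge2h$ and that, for some $\varphi>0$ and both $a$, the set $\{x:z(x)=a,\ B_R(x)\subseteq\mathcal S\}$ has measure at least $\varphi|\mathcal S|$. Then (I3) holds with $\kappa_0$ depending only on $\Theta,d,h,R,\varphi$.

The cells may be arbitrarily small compared with the spillover range $R$.

## 4. Estimation

Call $(t,x)$ and $(t',x')$ *adjacent* if $|t-t'|<h$ and $\|x-x'\|\le2R$. The events of a pattern $\xi$ in $W(\tau)$ are mutually adjacent. They therefore lie in one connected component of the graph formed by the events strictly before $t$. Denote this component by $\Gamma(\tau;\xi)$, taking it to be empty when $W(\tau)$ has no events. Write $\Gamma(\tau)=\Gamma(\tau;N)$.

Choose a cap $K\in\{1,2,\dots,\infty\}$ and define the predictable indicator
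$$
\chi(\tau)=\mathbf 1\{|\Gamma(\tau)|<K\}.
$$
An event is *retained* if $\chi(\gamma_i)=1$. The screened complete-data and marginal log-likelihoods are
$$
\ell_r(\theta)=\sum_{i\text{ retained}}\log\lambda^r_{r_i}(\gamma_i;\theta)-\int_D\chi\,\lambda^r\,d\tau,
\qquad
\mathcal L_K(\theta)=\log\sum_re^{\ell_r(\theta)},
\tag{2}
$$
where $r$ ranges over labellings of the retained events. Put $\pi_\theta(r)=\exp\{\ell_r(\theta)-\mathcal L_K(\theta)\}$. When $K=\infty$, $\mathcal L_K$ is the full log-likelihood and $\pi_\theta$ is the label posterior.

Consider the nonempty sets $\Gamma(\tau)$ with $\chi(\tau)=1$, together with the sets $\Gamma(\gamma_i)\cup\{\gamma_i\}$ with $\gamma_i$ retained. The maximal members of this family are called *blocks*.

**Proposition 4.1 (Exact factorisation).** Suppose that Assumption 2.1 holds.

(a) The blocks $b$ partition the retained events, and each is connected with $|b|\le K$. Moreover,
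$$
\ell_r(\theta)=\ell_\varnothing(\theta)+\sum_b\ell_b(r_b;\theta),
$$
where $\ell_\varnothing$ involves no labels and $\ell_b$ involves only the labels in $b$.

(b) We have $\bar\lambda_\theta(\tau;\xi)=\bar\lambda_\theta(\tau;\Gamma(\tau;\xi))$, and
$$
\mathcal L_K(\theta)=\int_D\chi\log\bar\lambda_\theta\,dN-\int_D\chi\,\bar\lambda_\theta\,d\tau .
\tag{3}
$$

By (a), the blocks are independent under $\pi_\theta$. By (b), the score of $\mathcal L_K$ at $\theta^\star$ is a martingale for every $K$, so the score stays centred however much is screened out.

### 4.1. Screened stochastic expectation maximisation

The inputs are the cap $K$, a number of draws $M\ge1$, an initial value $\theta^{(0)}\in\Theta$ and a radius $\varepsilon>0$. For $m=0,1,\dots$, perform the following steps.

- **E-step.** Draw $r^1,\dots,r^M$ independently from $\pi_{\theta^{(m)}}$, by enumerating the labellings within each block.
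- **M-step.** Let $\theta^{(m+1)}$ be a measurably chosen maximiser of
$$
Q_m(\theta)=\frac1{Mn}\sum_{j=1}^M\ell_{r^j}(\theta)\quad\text{over }\Theta\cap B_\varepsilon(\theta^{(0)}).
$$

We allow $M=\infty$, meaning exact expectation under $\pi_{\theta^{(m)}}$. Neither step uses $\theta^\star$ or the true labels.

An E-step needs at most $2^KN(D)$ evaluations of a block term $\ell_b$. Each involves at most $K$ labels and a compensator integral over a region of bounded volume. Statements about computing time count these evaluations.

## 5. Finite-sample theory

Define the screened information
$$
\widehat I_K=\int_D\chi\,\frac{\nabla\bar\lambda_\star\nabla\bar\lambda_\star^\top}{\bar\lambda_\star}\,d\tau ,
$$
and, for $\kappa,v>0$, the event
$$
\mathcal E_K=\Big\{\widehat I_K\succeq\kappa nI_p,\quad\sum_b|b|^{14}\le vn\Big\}.
$$
For finite $K$, the second requirement follows from $N(D)\le vn/K^{13}$.

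**Theorem 5.1 (Contraction without a statistical floor).** Suppose that Assumption 2.1 holds. There are $\varepsilon_0,c,C>0$ and $\rho<1$, depending only on $p,d,h,R,L,\kappa,v$, with the following property.

Take any window $D$, any $K,M\in\{1,2,\dots,\infty\}$, any $\varepsilon\le\varepsilon_0$ and any initial value, possibly data dependent. For every $m\ge0$ and $1\le y\le c\sqrt{|D|}$, the inequality
$$
\|\theta^{(m)}-\theta^\star\|\le C\rho^m\|\theta^{(0)}-\theta^\star\|+C\sqrt{\frac y{|D|}}
\tag{4}
$$
holds on $\mathcal E_K\cap\{\|\theta^{(0)}-\theta^\star\|\le\varepsilon\}$, outside an event of probability at most $Ce^{-y}$.

In contrast with Theorem 5.1 of Kresin et al. (2026), the bound has no ambiguous-band term, no minority-label term and no logarithmic factor. Their score-alignment and decisive-set assumptions are not needed. The inequality $\rho<1$, which they assume, is here a conclusion.

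### 5.1. When does screening keep enough information?

Screening may discard most of the data, for instance when the adjacency graph has a giant component. For Hawkes models this does not affect the rate. Put
$$
\Delta_K(\theta)=\frac1n\,\mathbb E\int_D\chi\,|\bar\lambda_\theta-\bar\lambda_\star|\,d\tau .
$$

**Proposition 5.2 (Small components control the full divergence).** Under Assumption 2.2, for every finite $K$ and every $\theta\in\Theta$,
$$
\frac{\mathrm{KL}(\theta)}n\le C_K\|\theta-\theta^\star\|\,\Delta_K(\theta)+Ce^{-cK}\|\theta-\theta^\star\|^2 .
\tag{5}
$$

The remainder is quadratic in $\theta-\theta^\star$. A single cap therefore works at all scales, and it need not grow with the window.

**Theorem 5.3 (Verification for Hawkes models).** Suppose that Assumptions 2.2 and 3.1 hold. There is an integer $K_0\le C\log(2+1/\kappa_0)$, independent of $D$, with the following properties.

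(a) For each finite $K\ge K_0$ there are $\kappa,v>0$, independent of $D$, such that $\mathbb P(\mathcal E_K^c)\le C_Ke^{-c_Kn}$.

(b) If constants may also depend on $|\mathcal S|$, there are $\kappa,v>0$ with the following property. For each $q\ge1$ and $n\ge2$, with probability at least $1-C_qn^{-q}$, the event $\mathcal E_\infty$ holds and every block has at most $C_q\log n$ events.

(c) Under (I3), for each $\varepsilon>0$ there is a finite grid in $\Theta$, independent of $D$, on which every maximiser of $\mathcal L_{K_0}$ is within $\varepsilon$ of $\theta^\star$, with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$.

Parts (a) and (I2) show that the warm-started algorithm attains the parametric rate whenever any estimator does. Adding part (c) removes the warm start.

**Corollary 5.4 (A guarantee without a warm start).** Suppose that Assumption 2.2 and (I3) hold, with $\theta^\star$ interior. Take $K=K_0$, $M=1$ and $\varepsilon=\varepsilon_0$, start from the grid maximiser, and run $m=\lceil C\log n\rceil$ iterations. For $1\le y\le c\sqrt n$,
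$$
\mathbb P\big(\|\theta^{(m)}-\theta^\star\|>C\sqrt{y/n}\big)\le Ce^{-y}.
$$
With probability at least $1-Ce^{-cn}$, the procedure uses $O(n\log n)$ block evaluations, in addition to $O(\log n)$ maximisations in dimension $p$.

For fixed $\mathcal S$, the error bound also holds for ordinary SEM ($K=\infty$), started in the same way, with $C_qn^{-q}$ added to the failure probability. On the event in Theorem 5.3(b), its exact E-step takes polynomial time.

### 5.2. Consequences for causal estimands

**Corollary 5.5 (Plug-in causal estimands).** Suppose that Assumption 2.2 holds under every allocation, with the same constants. Whenever $\|\theta^{(m)}-\theta^\star\|\le C\sqrt{y/n}$, all functionals (1) satisfy simultaneously
$$
|\Psi(\theta^{(m)})-\Psi(\theta^\star)|\le C\Big(\sum_j|c_j|\,|B_j|\Big)\sqrt{y/n}.
$$

In particular, the contrast in total counts between any two allocations is estimated to within $C\sqrt{y|D|}$. The final result shows that the parameter rate is optimal, and that the floor of hard EM is real.

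**Proposition 5.6 (Sharpness).**

(a) Under Assumption 2.2, let $\theta\in\Theta$ and $s=\|\theta-\theta^\star\|$. Under at least one of $\theta$ and $\theta^\star$, any estimator errs by at least $s/2$ with probability at least $\frac14e^{-Cns^2}$.

(b) Let $\mathcal S=[0,1]$, with one half treated. Take $g\equiv0$, $\mu_a(t,x)=\theta_a(1+\mathbf 1\{z(x)=a\})$ and $\Theta=[2,3]^2$, with $\theta^\star$ interior. Then Corollary 5.4 applies. The contrast per unit volume between treating everywhere and treating nowhere is $\theta_1^\star-\theta_0^\star$. As $T\to\infty$, the estimate of this contrast from the hard-EM algorithm of Kresin et al. (2026), with M-step over $\Theta$, converges in probability to $(\theta_1^\star-\theta_0^\star)/3$.

## 6. Discussion

Accurate causal estimation in this model does not require accurate labels. It is enough to sample them from the right distribution on a predictably chosen part of the window.

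The results have limits. We assume a finite interaction range, as in the models for which Kresin et al. (2026) check their hypotheses, and we use three derivatives where they use two. The constants involve the probability that a neighbourhood is nearly empty, so they can be very large for dense patterns. Only the rate is shown to be optimal.

For nonlinear models, and for unscreened SEM on growing spatial regions, Theorem 5.1 applies but we have not bounded $\mathbb P(\mathcal E_K^c)$. Finally, our label draws are exact. The discrepancy-guided proposal used in practice by Kresin et al. is not covered.

# Supplement

## S1. Proofs

Under Assumption 2.1 the total event count is dominated by a linear birth process. Hence $N(D)$ has all moments, and event times are almost surely distinct.

Whether a labelling has $\ell_r(\theta)=-\infty$ does not depend on $\theta$. We omit such labellings from all sums. At least one labelling remains, because $\lambda^r>0$.

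### S1.1. Factorisation of the screened likelihood

*Proof of Proposition 4.1.* Let $\Gamma$ be a component of the graph of events before time $t$, with $|\Gamma|<K$. If $\tau'$ is an event of $\Gamma$, or a point of $F(\Gamma)$ earlier than $t$, then
$$
\Gamma(\tau')\subseteq\Gamma,\qquad\text{and hence}\qquad\chi(\tau')=1.
\tag{S1}
$$
In particular, all events of $\Gamma$ are retained. Thus (2) involves only the labels of retained events.

(a) Components taken at different times are nested or disjoint, because the graph only grows. Put $E_i=\Gamma(\gamma_i)\cup\{\gamma_i\}$, which is connected.

A component of the graph before a time $t\le t_i$ lies within $\Gamma(\gamma_i)$ or is disjoint from $E_i$. A component of the graph before a time $t>t_i$ contains $E_i$ or is disjoint from it. Applying the latter fact to $\Gamma(\gamma_j)$ with $t_j>t_i$ shows that $E_i$ and $E_j$ are also nested or disjoint.

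The maximal members of the family are therefore disjoint. They cover the retained events, and each is connected with at most $K$ events. The decomposition holds with
$$
\ell_\varnothing=-\int_{\{\Gamma(\tau)=\varnothing\}}\lambda\,d\tau,\qquad
\ell_b=\sum_{\gamma_i\in b}\log\lambda^r_{r_i}(\gamma_i)-\int_{F_b}\lambda^r\,d\tau,
$$
where $F_b=\{\tau:\chi(\tau)=1,\ \varnothing\ne\Gamma(\tau)\subseteq b\}$. Since $F_b\subseteq F(b)$, we also have $|F_b|\le C|b|$.

(b) Let $\ell_r^t$ be the part of $\ell_r$ arising before time $t$. Put $Z_t=\sum_re^{\ell^t_r}$, summing over labels of retained events before $t$, and let $\pi^t=e^{\ell^t_r}/Z_t$.

Take $\Gamma$ as in (S1). The terms of $\ell_r^t$ that involve a label in $\Gamma$ involve no other labels, and none of them is screened out. Under $\pi^t$, the labels in $\Gamma$ therefore have law proportional to $e^{f(r)}$, where
$$
f(r)=\sum_{\gamma_i\in\Gamma}\log\lambda^r_{r_i}(\gamma_i)-\int_{F(\Gamma)\cap\{t'<t\}}\lambda^r(\tau')\,d\tau'.
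$$
This law is the same for the given cap and for $K=\infty$.

For $K=\infty$, $\pi^t$ is the posterior given the observed past, by Bayes' rule and the point-process likelihood formula (Daley and Vere-Jones, 2003, Chapter 7). Taking $\Gamma=\Gamma(\tau)$ gives
$$
\bar\lambda_\theta(\tau)=\frac{\sum_{r,a}e^{f(r)}\lambda_a^r(\tau)}{\sum_re^{f(r)}},
\tag{S2}
$$
which proves the first assertion. It also shows that $\pi^t\{\lambda^r(\tau)\}=\bar\lambda_\theta(\tau)$ whenever $\chi(\tau)=1$.

Between events, $\log Z_t$ is absolutely continuous with derivative $-\int_{\mathcal S}\chi\,\pi^t(\lambda^r)\,dx$. At a retained event, $Z_t$ is multiplied by $\pi^{t_i}\{\lambda^r(\gamma_i)\}$. At any other event it is unchanged. Since $Z_0=1$, identity (3) follows. ∎

### S1.2. Derivative and martingale bounds

Write $\sigma(\tau)=1+|\Gamma(\tau)|$.

**Lemma S1 (Derivatives).** For $j=1,2,3$, uniformly in $\theta$ and the labels,
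$$
\|\nabla^j\ell_\varnothing\|\le Cn,\qquad
\|\nabla^j\ell_b\|\le C|b|^{3j},\qquad
\|\nabla^j\log\bar\lambda_\theta\|\le C\sigma^{3j}.
$$
Also $1/L\le\bar\lambda_\theta\le2L\sigma$. If $\phi$ is a function of $r_b$ alone, then $\|\nabla^j\pi_\theta(\phi)\|\le C\|\phi\|_\infty|b|^{3j}$ for $j=1,2$.

*Proof.* With $s$ events in $W(\tau)$, Assumption 2.1 gives $\|\nabla^j\lambda^r\|\le C(1+s)^{j+1}$. This proves the first bound. Together with $|F_b|\le C|b|$, it gives $\|\nabla^j\ell_b\|\le C|b|^{j+2}\le C|b|^{3j}$. In the same way, $\|\nabla^jf\|\le C\sigma^{3j}$ in (S2).

For any finite family $(f_u)$, the $j$th derivative of $\log\sum_ue^{f_u}$ is a sum of joint cumulants of derivatives of the $f_u$, with orders adding to $j$. The cumulants are taken under weights proportional to $e^{f_u}$. Hence bounds $\|\nabla^if_u\|\le B^i$ for $i\le3$ imply the bound $CB^j$, whatever the size of the family. Apply this to the numerator and denominator of (S2).

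The bounds on $\bar\lambda_\theta$ follow directly from (S2). Finally, $\nabla\pi_\theta(\phi)$ is the covariance of $\phi$ and $\nabla\ell_b$. The second derivative is the covariance of $\phi$ and $\nabla^2\ell_b$, plus the joint cumulant of $\phi,\nabla\ell_b,\nabla\ell_b$. ∎

**Lemma S2 (Score and curvature).** For $1\le y\le c\sqrt n$, the bounds
$$
\|\nabla\mathcal L_K(\theta^\star)\|\le C\sqrt{ny},\qquad-\nabla^2\mathcal L_K(\theta^\star)\succeq\tfrac12\kappa nI_p
$$
hold on $\mathcal E_K$, outside an event of probability at most $Ce^{-y}$.

*Proof.* Put $d\widetilde N=dN-\bar\lambda_\star\,d\tau$. Differentiating (3) gives
$$
\nabla\mathcal L_K(\theta^\star)=\int\chi\,\nabla\log\bar\lambda_\star\,d\widetilde N,\qquad
-\nabla^2\mathcal L_K(\theta^\star)=\widehat I_K-\int\chi\,\nabla^2\log\bar\lambda_\star\,d\widetilde N .
$$
On $\mathcal E_K$ we have $\chi\sigma\le Cn^{1/14}$ and
$$
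\int\chi\sigma^{13}\,d\tau\le n+\sum_b|F_b|(1+|b|)^{13}\le Cn .
$$

We use Freedman's inequality in the following form (Dzhaparidze and van Zanten, 2001). If $\phi$ is predictable with $|\phi|\le B$, then for $w>0$,
$$
\mathbb P\Big(\Big|\int\phi\,d\widetilde N\Big|>\sqrt{2wy}+\tfrac23By,\ \ \int\phi^2\bar\lambda_\star\,d\tau\le w\Big)\le2e^{-y}.
$$
Apply it to each coordinate of $\chi\,\mathbf 1\{\sigma\le Cn^{1/14}\}\nabla^j\log\bar\lambda_\star$, for $j=1,2$. By Lemma S1 we may take $B=Cn^{3j/14}$ and $w=Cn$. On $\mathcal E_K$ the truncation has no effect, so the two integrals are bounded by $C(\sqrt{ny}+n^{3j/14}y)$.

For $y\le c\sqrt n$ with $c$ small, this is at most $C\sqrt{ny}$ when $j=1$, and at most $\kappa n/2$ when $j=2$. ∎

### S1.3. Contraction

*Proof of Theorem 5.1.* Condition on the data and on $\theta^{(0)}$. Assume that $\mathcal E_K$ and the conclusions of Lemma S2 hold, and that $\|\theta^{(0)}-\theta^\star\|\le\varepsilon\le1/2$. Then $\theta^\star$ is feasible in every M-step. The errors $e_m=\theta^{(m)}-\theta^\star$ satisfy $\|e_m\|\le2\varepsilon$.

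*Missing information.* Define
$$
U=\tfrac1n\nabla\mathcal L_K(\theta^\star),\qquad
H=-\tfrac1n\pi_{\theta^\star}\{\nabla^2\ell_r(\theta^\star)\},\qquad
V=\tfrac1n\operatorname{Var}_{\pi_{\theta^\star}}\{\nabla\ell_r(\theta^\star)\}.
$$
Differentiating (2) gives $U=n^{-1}\pi_{\theta^\star}\{\nabla\ell_r(\theta^\star)\}$ and Louis' identity
$$
H-V=-\tfrac1n\nabla^2\mathcal L_K(\theta^\star)\succeq\tfrac\kappa2I_p .
$$
By Lemma S1, $H\preceq C_1I_p$ for a constant $C_1\ge\kappa$. The norm $\|e\|_H=(e^\top He)^{1/2}$ is therefore uniformly equivalent to the Euclidean norm. With $\omega=\kappa/(2C_1)$,
$$
0\preceq V\preceq(1-\omega)H.
\tag{S3}
$$

*E-step.* Let $\zeta_m$ and $\zeta_m'$ be the deviations of $\nabla Q_m(\theta^\star)$ and $\nabla^2Q_m(\theta^\star)$ from their means given the earlier draws. These means are $n^{-1}\pi_{\theta^{(m)}}\{\nabla^j\ell_r(\theta^\star)\}$ for $j=1,2$.

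The map $\theta\mapsto n^{-1}\pi_\theta\{\nabla\ell_r(\theta^\star)\}$ has Jacobian $V$ at $\theta^\star$. Apply the last part of Lemma S1 block by block, and use $\sum_b|b|^9\le vn$. This gives
$$
\begin{aligned}
\|\nabla Q_m(\theta^\star)-U-Ve_m-\zeta_m\|&\le C\|e_m\|^2,\\
\|\nabla^2Q_m(\theta^\star)+H-\zeta'_m\|&\le C\|e_m\|,\\
\sup_\Theta\|\nabla^3Q_m\|&\le C .
\end{aligned}
\tag{S4}
$$

Given the earlier draws, each coordinate of $\zeta_m$ or $\zeta_m'$ is a sum of independent centred terms, one for each draw and block. The term for block $b$ is bounded by $C|b|^6/(Mn)$. The squares of these bounds sum to at most $C/(Mn)$. By Hoeffding's inequality, $\eta_m=\|\zeta_m\|+\|\zeta'_m\|$ has sub-Gaussian norm
$$
\|\eta_m\|_{\psi_2}\le C(Mn)^{-1/2}.
\tag{S5}
$$
When $M=\infty$, $\eta_m=0$.

*M-step.* Write $e=e_{m+1}$. Optimality over a convex set containing $\theta^\star$ gives $e^\top\nabla Q_m(\theta^\star+e)\ge0$. Expanding at $\theta^\star$ and using (S4) and $\|e\|\le1$, we obtain
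$$
\|e\|_H^2\le e^\top Ve_m+\|e\|\big(\|U\|+\eta_m+C\varepsilon\|e_m\|\big)+C\varepsilon\|e\|^2 .
$$
By (S3) and the Cauchy–Schwarz inequality, $e^\top Ve_m\le(1-\omega)\|e\|_H\|e_m\|_H$. Hence
$$
(1-C\varepsilon)\|e_{m+1}\|_H\le(1-\omega+C\varepsilon)\|e_m\|_H+C(\|U\|+\eta_m).
$$
Choose $\varepsilon_0$ so small that $C\varepsilon_0\le1/2$ and
$$
\frac{1-\omega+C\varepsilon_0}{1-C\varepsilon_0}\le\rho:=1-\frac\omega2 .
$$
Iteration then yields
$$
\|e_m\|\le C\rho^m\|e_0\|+C\|U\|+C\sum_{j<m}\rho^{m-1-j}\eta_j .
$$
Lemma S2 gives $\|U\|\le C\sqrt{y/n}$. By (S5) and the triangle inequality, the last sum has sub-Gaussian norm at most $C(Mn)^{-1/2}$. It is thus at most $C\sqrt{y/n}$ with conditional probability at least $1-2e^{-y}$. This proves (4). ∎

## S2. Verification for parametric families

Assumption 2.2 is in force throughout this section. We integrate over finite subsets of $D$ with the measure $d\xi=\sum_{s\ge0}(s!)^{-1}d\gamma_1\cdots d\gamma_s$.

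### S2.1. Clusters and concentration

By the branching construction of Hawkes and Oakes (1974), $N$ is the union of a Poisson process of clusters. A cluster consists of an immigrant and all its descendants in $D$. Erase the labels, and let $\nu_\theta(\xi)\,d\xi$ be the intensity measure of the resulting nonempty sets.

For $\xi=\{\gamma_1,\dots,\gamma_s\}$ in time order,
$$
\nu_\theta(\xi)=\sum_r\mu_{r_1}(\gamma_1)\prod_{i=2}^s\Big\{\sum_{j<i}g_{r_ir_j}(\gamma_i-\gamma_j)\Big\}\prod_{i=1}^se^{-G_{r_i}(\gamma_i)},
\tag{S6}
$$
where $G_a(\gamma)=\int_D(g_{0a}+g_{1a})(\tau-\gamma)\,d\tau$. The set on which $\nu_\theta>0$ does not depend on $\theta$, and it contains only connected patterns.

**Lemma S3 (Cluster bounds).** Uniformly in $\theta$,
$$
\|\nabla\log\nu_\theta(\xi)\|\le C|\xi|,\qquad\int e^{c|\xi|}\nu_\theta(\xi)\,d\xi\le Cn,\qquad\mathbb E_\theta N(B)\le C|B| .
$$
Moreover, $\mathbb P\{N(D)>Cn\}\le e^{-n}$.

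*Proof.* On expansion, (S6) is a sum of products of $2|\xi|$ factors. Each nonzero factor has a bounded logarithmic derivative, which gives the first bound.

The admissible branching matrices lie in a compact set of matrices with spectral radius below one. Hence $(I-A)^{-1}$ is uniformly bounded. Put $u^\top=\mathbf 1^\top(I-A)^{-1}$, so that $u_a\ge1$ and $\sum_au_aA_{aa'}=u_{a'}-1$.

A cluster is dominated by a Poisson Galton–Watson tree with mean matrix $A$. Let $\phi^j_a$ be the log moment generating function, at $c$, of the size of such a tree up to generation $j$, when the root has label $a$. Then
$$
\phi^0_a=c,\qquad\phi^{j+1}_{a'}=c+\sum_aA_{aa'}(e^{\phi^j_a}-1).
$$
If $\phi^j\le2cu$, then $\phi^{j+1}\le2cu-c+Cc^2\le2cu$ for small $c$. Induction gives a uniform exponential moment. The expected number of immigrants is at most $2Ln$, so the second bound follows.

Summing over generations bounds the two mean densities by $(I-A)^{-1}(L,L)^\top$, which gives the third bound. The last assertion follows from Markov's inequality and $\log\mathbb Ee^{cN(D)}=\int(e^{c|\xi|}-1)\nu_{\theta^\star}\,d\xi\le Cn$. ∎

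For finite $K$, put
$$
W_K(\tau)=\{(t-Kh,t)\times B_{2KR}(x)\}\cap D.
$$
Explore $\Gamma(\tau)$ outwards from $W(\tau)$, stopping when it is exhausted or when $K$ events have been found. This search stays inside $W_K(\tau)$. Thus $\chi(\tau)$ depends only on the events in $W_K(\tau)$, and so does $\Gamma(\tau)$ when $\chi(\tau)=1$.

**Lemma S4 (Concentration).** Let $K$ be finite, and let $X=\int_D\chi(\tau)f(\tau,\Gamma(\tau))\,d\tau$ with $f$ deterministic and $|f|\le C_K$. For each $s>0$,
$$
\mathbb P(|X-\mathbb EX|>sn)\le2e^{-c_{K,s}n}.
$$

*Proof.* Regard $X$ as a bounded functional of the Poisson process of clusters. Let $\partial_\xi X$ be the change caused by adding the cluster $\xi$. By the locality just noted, $|\partial_\xi X|\le C_K|\xi|$.

Wu's (2000) inequality states that a bounded functional $Y$ of a Poisson process with intensity measure $\nu$ satisfies
$$
\mathbb E(Ye^Y)-\mathbb Ee^Y\log\mathbb Ee^Y\le\mathbb E\Big\{e^Y\int\psi(\partial_\xi Y)\,\nu(d\xi)\Big\},\qquad\psi(w)=we^w-e^w+1 .
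$$
Take $Y=wX$ with $|w|\le c_K$. Since $\psi(w)\le w^2e^{|w|}/2$, Lemma S3 bounds the right-hand side by $C_Knw^2\,\mathbb Ee^{wX}$.

The derivative of $w^{-1}\log\mathbb Ee^{wX}$ is therefore at most $C_Kn$. Integration gives $\log\mathbb Ee^{w(X-\mathbb EX)}\le C_Knw^2$. Chernoff's bound completes the proof. ∎

### S2.2. Comparison of full and screened information

Fix $\theta$ and a finite $K$. Define
$$
\delta(\tau;\eta)=|\bar\lambda_\theta(\tau;\eta)-\bar\lambda_\star(\tau;\eta)|\,\mathbf 1\{\Gamma(\tau;\eta)=\eta\},
\qquad
J_K=\int_D\int_{|\eta|<K}\delta(\tau;\eta)\,d\eta\,d\tau .
$$

**Lemma S5 (Small configurations occur).** $J_K\le C_Kn\Delta_K(\theta)$.

*Proof.* Fix $\tau$. The number of clusters of size at least two that meet $W_K(\tau)$ is Poisson, with mean at most $\mathbb EN(W_K(\tau))\le C_K$. With probability at least $c_K$ there are none.

Independently, the singleton clusters form a Poisson process with intensity $\sum_a\mu_ae^{-G_a}\in[c,C]$. On $\{|\eta|<K\}$, the law of the pattern in $W_K(\tau)$ therefore has density at least $c_K$ with respect to $d\eta$.

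Suppose that $\Gamma(\tau;\eta)=\eta$ and $|\eta|<K$. Then $\eta\subset W_K(\tau)$, and $\Gamma(\tau)=\eta$ whenever the pattern in $W_K(\tau)$ equals $\eta$. Proposition 4.1(b) now gives
$$
\mathbb E\{\chi(\tau)|\bar\lambda_\theta(\tau)-\bar\lambda_\star(\tau)|\}\ge c_K\int_{|\eta|<K}\delta(\tau;\eta)\,d\eta .
$$
Integrate over $\tau$. ∎

**Lemma S6 (Small configurations determine small clusters).**
$$
\int_{|\xi|<K}|\nu_\theta-\nu_{\theta^\star}|\,d\xi\le C_KJ_K .
$$

*Proof.* Let $w_\theta(\xi)$ be the density of $P_\theta$ at $\xi$, divided by its value at the empty pattern. We express $w_\theta$ in two ways. Identity (3) with $K=\infty$ gives
$$
w_\theta(\xi)=\prod_{\gamma\in\xi}\bar\lambda_\theta(\gamma;\xi)\,\exp\Big[-\int_{F(\xi)}\{\bar\lambda_\theta(\tau;\xi)-\bar\lambda_\theta(\tau;\varnothing)\}\,d\tau\Big].
\tag{S7}
$$
The cluster representation gives the usual partition expansion
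$$
w_\theta(\xi)=\sum_{\mathcal P}\prod_{\eta\in\mathcal P}\nu_\theta(\eta),
\tag{S8}
$$
where $\mathcal P$ ranges over the partitions of $\xi$.

For $|\xi|<K$, put
$$
\Phi(\xi)=\sum_{\eta\subseteq\xi}\Big\{\sum_{\gamma\in\xi\setminus\eta}\delta(\gamma;\eta)+\int_{F(\xi)}\delta(\tau;\eta)\,d\tau\Big\}.
$$
This function increases under inclusion.

The intensities and the integral in (S7) are bounded by $C_K$. By Proposition 4.1(b), each intensity is unchanged when $\xi$ is replaced by the relevant component $\Gamma(\cdot\,;\xi)\subseteq\xi$. Therefore
$$
\nu_\theta(\xi)\le w_\theta(\xi)\le C_K,\qquad|w_\theta(\xi)-w_{\theta^\star}(\xi)|\le C_K\Phi(\xi).
$$
The first pair of bounds also holds at $\theta^\star$.

Equation (S8) expresses $\nu_\theta(\xi)$ as $w_\theta(\xi)$ minus a bounded number of products of $\nu_\theta$ over proper subsets. Induction on $|\xi|$ gives
$$
|\nu_\theta(\xi)-\nu_{\theta^\star}(\xi)|\le C_K\Phi(\xi).
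$$

It remains to integrate over connected $\xi$, since $\nu$ vanishes elsewhere. In each term of $\Phi$, hold fixed $\eta$ and the first argument of $\delta$. All other points of $\xi$ lie within time $Kh$ and distance $2KR$ of that argument. Integrating them out contributes a factor of at most $C_K$, and the remaining integral is at most $J_K$. ∎

*Proof of Proposition 5.2.* Write $s=\|\theta-\theta^\star\|$ and $\nu_\star=\nu_{\theta^\star}$. The observed pattern is a function of the cluster process. Hence $\mathrm{KL}(\theta)$ is at most the divergence between the two Poisson processes of clusters. Adding the reverse divergence, which is nonnegative, gives
$$
\mathrm{KL}(\theta)\le\int(\nu_\star-\nu_\theta)\log\frac{\nu_\star}{\nu_\theta}\,d\xi .
\tag{S9}
$$

Lemma S3 gives $|\log(\nu_\star/\nu_\theta)|\le Cs|\xi|$. By Lemmas S5 and S6, the clusters with $|\xi|<K$ contribute at most $C_Ksn\Delta_K(\theta)$.

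For the other clusters, use $|a-a'|\le(a+a')|\log(a/a')|$. Their contribution is at most
$$
Cs^2\int_{|\xi|\ge K}|\xi|^2(\nu_\star+\nu_\theta)\,d\xi\le Cns^2e^{-cK}.
$$
Adding the two contributions proves (5). ∎

We also need simpler bounds on the divergence. By (3) with $K=\infty$,
$$
\mathrm{KL}(\theta)=\mathbb E\int_D\Big(\bar\lambda_\star\log\frac{\bar\lambda_\star}{\bar\lambda_\theta}-\bar\lambda_\star+\bar\lambda_\theta\Big)d\tau .
\tag{S10}
$$
The integrand is at least $(\bar\lambda_\theta^{1/2}-\bar\lambda_\star^{1/2})^2$. Put $Y_K(\theta)=\int\chi(\bar\lambda_\theta^{1/2}-\bar\lambda_\star^{1/2})^2d\tau$. Then
$$
c_Kn\Delta_K(\theta)^2\le\mathbb EY_K(\theta)\le\mathrm{KL}(\theta)\le Cn\|\theta-\theta^\star\|^2 .
\tag{S11}
$$
The first inequality uses $\chi\bar\lambda\le CK$ and the Cauchy–Schwarz inequality. The last applies the large-cluster estimate to every cluster in (S9).

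### S2.3. Information, block sizes and initialisation

*Proof of Theorem 5.3(a).* Fix a unit vector $u$. We claim that
$$
\mathrm{KL}(\theta^\star+su)\ge\kappa_0ns^2/18
\tag{S12}
$$
holds either for all sufficiently small $s>0$, or for $s=3s_n$.

Under (I3) this is immediate. Under (I1), Fatou's lemma in (S10) gives $\liminf_{s\downarrow0}s^{-2}\mathrm{KL}(\theta^\star+su)\ge\kappa_0n/2$.

Under (I2), the event $\{\|\tilde\theta-\theta^\star\|\le s_n\}$ has probability at least $3/4$ at $\theta^\star$, and at most $1/4$ at $\theta^\star+3s_nu$. Pinsker's inequality gives a divergence of at least $1/2$. This is (S12) with $s=3s_n$.

Let $K_0$ be the least positive integer for which the coefficient $Ce^{-cK_0}$ in (5) is at most $\kappa_0/36$, and work with this cap. Combining (5) with (S12) gives $\Delta_{K_0}(\theta^\star+su)\ge cs$. Taylor's theorem and Lemma S1 then give
$$
\frac1n\,\mathbb E\int\chi\,|u^\top\nabla\bar\lambda_\star|\,d\tau\ge c-Cs .
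$$
Under (I1) or (I3), let $s\downarrow0$. Under (I2), the right-hand side is at least $c/2$ once $n$ exceeds a constant; smaller $n$ are covered by enlarging the constant in the probability bound.

Since $\chi\bar\lambda_\star\le C$, the Cauchy–Schwarz inequality gives $\mathbb E\widehat I_{K_0}\succeq2\kappa nI_p$ for some $\kappa>0$. Apply Lemma S4 to each entry. Then $\widehat I_{K_0}\succeq\kappa nI_p$ with probability at least $1-Ce^{-cn}$.

The indicator $\chi$ increases with $K$, so $\widehat I_K\succeq\widehat I_{K_0}$ for all $K\ge K_0$, including $K=\infty$. For finite $K$ we have $\sum_b|b|^{14}\le K^{13}N(D)$, which is controlled by Lemma S3. ∎

*Proof of Theorem 5.3(b).* Only the block sizes remain to be controlled. Divide time into slabs $((j-1)h,jh]$, for $1\le j\le J=\lceil T/h\rceil$. Here $J$ is of order $n$.

The total sizes of the clusters rooted in different slabs are independent. By the proof of Lemma S3, they can be coupled below independent, identically distributed integers $X_j$ with $\mathbb Ee^{cX_j}\le C$ and $\mathbb P(X_j=0)\ge c$. The clusters rooted in slab $j$ stay within slabs $j,\dots,j+X_j-1$.

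Set $S_0=0$ and $S_j=\max(S_{j-1}-1,X_j)$. If $S_j=0$, then slab $j$ is empty and all earlier clusters have ended. No adjacency edge crosses such a slab.

The Markov chain $(S_j)$ satisfies
$$
\mathbb E(e^{cS_j}\mid S_{j-1})\le e^{-c}e^{cS_{j-1}}+C .
$$
This is a geometric drift towards a finite set $\{0,\dots,s_0\}$. From that set, $s_0$ consecutive zero values of $X_j$ bring the chain to $0$, and this has probability bounded below. The return time to $0$ therefore has an exponential tail (Meyn and Tweedie, 2009, Chapter 15).

Let $T_l$ be the sum of the $X_j$ over the $l$th excursion from $0$. These sums are independent and identically distributed. If $T_1>s$, then either the excursion is longer than $c's$, or $\sum_{j\le c's}X_j>s$. For small $c'$, both events have probability at most $Ce^{-cs}$.

Each block lies within one excursion, and at most $J$ excursions meet the window. Hence
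$$
\sum_b|b|^{14}\le\sum_{l\le J}T_l^{14},\qquad\max_b|b|\le\max_{l\le J}T_l .
$$
By the Marcinkiewicz–Zygmund inequality, the centred sum of the $T_l^{14}$ has $2q$th moment at most $C_qJ^q$. The sum therefore exceeds $(1+\mathbb ET_1^{14})J$ with probability at most $C_qJ^{-q}$. A union bound on the exponential tails controls the maximum. ∎

*Proof of Theorem 5.3(c).* Take $K=K_0$. By (I3) and (5), $\Delta_K(\theta)\ge c\|\theta-\theta^\star\|$ throughout $\Theta$. By (S11), there is $c_1>0$, depending on $\varepsilon$, such that $\mathbb EY_K(\theta)\ge4c_1n$ whenever $\|\theta-\theta^\star\|>\varepsilon$.

Fix such a $\theta$. Lemma S4 gives $Y_K(\theta)\ge2c_1n$ with probability at least $1-2e^{-c_\varepsilon n}$.

Put $\phi=\frac12\chi\log(\bar\lambda_\theta/\bar\lambda_\star)$. By (3),
$$
\exp\Big\{\int\phi\,dN-\int(e^\phi-1)\bar\lambda_\star\,d\tau\Big\}
=\exp\Big[\tfrac12\{\mathcal L_K(\theta)-\mathcal L_K(\theta^\star)+Y_K(\theta)\}\Big].
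$$
The left-hand side is the terminal value of a nonnegative local martingale started at one, so its mean is at most one. Markov's inequality now shows that
$$
\mathcal L_K(\theta)-\mathcal L_K(\theta^\star)\le-c_1n
\tag{S13}
$$
with probability at least $1-Ce^{-c_\varepsilon n}$.

On $\{N(D)\le Cn\}$, Lemma S1 gives $\sup_\Theta\|\nabla\mathcal L_K\|\le C_2n$. Choose a finite grid with covering radius $c_1/(2C_2)$. At the grid point nearest to $\theta^\star$, the left-hand side of (S13) is at least $-c_1n/2$. A union bound over the grid points further than $\varepsilon$ from $\theta^\star$ completes the proof. ∎

Corollary 5.4 follows from Theorems 5.1 and 5.3, because $\rho^m\le n^{-1/2}$ for $m\ge C\log n$. The operation counts follow from the bounds on $N(D)$ and on the block sizes.

### S2.4. Causal functionals and examples

*Proof of Corollary 5.5.* Fix an allocation. The pair $f_\theta$ of component mean densities solves $f_\theta=\mu_\theta+\mathcal G_\theta f_\theta$, where $\mathcal G_\theta$ is convolution on $D$ with the kernel matrix.

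In supremum norm, $(I-\mathcal G_\theta)^{-1}$ is uniformly bounded, by comparison with $(I-A)^{-1}$. Both $\mu_\theta$ and $\mathcal G_\theta$ are Lipschitz in $\theta$. The identity
$$
f_\theta-f_{\theta^\star}=(I-\mathcal G_\theta)^{-1}\{\mu_\theta-\mu_{\theta^\star}+(\mathcal G_\theta-\mathcal G_{\theta^\star})f_{\theta^\star}\}
$$
thus gives $|\Lambda^z_\theta(B)-\Lambda^z_{\theta^\star}(B)|\le C|B|\,\|\theta-\theta^\star\|$, uniformly in $z$ and $B$. Sum over the terms of (1). ∎

*Proof of Proposition 3.2.* We have $\bar\lambda_\theta(\tau;\varnothing)=m_{z(x)}$. In a one-point pattern $\{\gamma\}$, the event must carry the label $a$ of its own location. So, for $\tau\in F(\gamma)$,
$$
\bar\lambda_\theta(\tau;\{\gamma\})=\bar\lambda_\theta(\tau;\varnothing)+g_{aa}(\tau-\gamma).
$$
Integrate over $\gamma$ with time at most $T-h$ and location in the interior sets of the statement. The triangle inequality gives
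$$
J_2\ge cn\sum_a\big(|m_a-m_a^\star|+\|g_{aa}-g_{aa}^\star\|_{L^1}\big).
$$

The kernels are bounded below on their support. Their $L^1$ distance is therefore at least a constant times the $L^1$ distance between their logarithms on that support. Since $1$, $t$ and $\|x\|^2$ are linearly independent there, $J_2\ge cn\|\theta-\theta^\star\|$. Lemma S5 and (S11) now give (I3). ∎

*Proof of Proposition 5.6.* (a) The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $P_{\theta^\star}(E)+P_\theta(E^c)\ge\frac12e^{-\mathrm{KL}(\theta)}$ for every event $E$. Take $E=\{\|\tilde\theta-\theta^\star\|\ge s/2\}$ and use (S11).

(b) The observed process is Poisson. Its rates on the untreated and treated halves are $2\theta_0+\theta_1$ and $\theta_0+2\theta_1$. This linear map is invertible, so (I3) holds.

For every $\theta\in\Theta$, the component matching the treatment status of a location has at least $4/3$ times the intensity of the other. The greedy hard E-step therefore labels every event by its location. The oracle penalty can fall only on the other label, so it does not alter this choice.

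If $n_a$ events fall in the half with status $a$, the final M-step maximises $\sum_a(n_a\log\theta_a-\frac32T\theta_a)$. By the law of large numbers, the maximiser converges in probability to
$$
\Big(\frac{2\theta_0^\star+\theta_1^\star}3,\ \frac{\theta_0^\star+2\theta_1^\star}3\Big)\in\Theta .
$$
The second coordinate minus the first is $(\theta_1^\star-\theta_0^\star)/3$. This is an instance of the classical bias of classification likelihood (Bryant and Williamson, 1978). ∎
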